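\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\bY}{\bm Y}
\newcommand{\bN}{\bm N}
\newcommand{\bR}{\bm R}
\newcommand{\bnu}{\bm\nu}
\newcommand{\bmm}{\bm m}
\newcommand{\bd}{\bm\delta}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\sgn}{\operatorname{sign}}

\title{A Three-Level Instrument for Average Treatment Effects in Time-to-Event Data When Treatment and an Unmeasured Confounder Both Affect Censoring: Identification and Minimax Rate under No-Interaction Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hospital records, the unmeasured severity that confounds a treatment is also likely to affect when follow-up ends, and so is the treatment itself. We ask whether an instrumental variable can still recover the average treatment effect (ATE) on the cumulative incidence scale. We assume that the unmeasured confounder modifies neither this effect nor the additive effect of treatment on the censoring hazard, that the instrument is monotone between two of its levels, and that hazards are bounded and failure densities Lipschitz. We use no copula, frailty distribution or proxy. A two-level instrument fails to identify the ATE at every such model with hazards bounded away from zero and an effect that is not identically zero. Three levels suffice when an observable discriminant is nonzero at positive times and not too flat at time zero. Without covariates, and under lower bounds on this discriminant and on the gap between the survival curves, the minimax rate is exactly $n^{-2/9}$, and an explicit estimator attains it. In discrete time, four levels and a determinant condition give a closed-form root-$n$ estimator. Dichotomizing an instrument such as physician preference can therefore destroy identification.
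\end{abstract}

\section{Introduction}\label{s:intro}
Instrumental variable (IV) methods are used when important prognostic factors go unrecorded. \citet{li2025} give a typical example. They study hydrocortisone in septic shock, with physician preference split into two groups as the instrument, and target the difference in cumulative incidence functions (CIFs). Following \citet{wang2018} and \citet{qiu2021}, they identify this average treatment effect (ATE) when the unmeasured confounder leaves unmodified either the effect of the instrument on treatment or the effect of treatment on the outcome. Their censoring time may depend on treatment, but it must be noninformative given the observed variables, as in most IV methods for survival data \citep{martinussen2017,lee2023}. This requirement is hard to reconcile with the reason for using an instrument. Unrecorded severity that drives prescribing and death is also likely to drive discharge.

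Without further structure, dependent censoring prevents identification \citep{tsiatis1975}. Existing IV methods let censoring depend on the latent compliance class only \citep{frangakis1999}, assume Gaussian errors or a parametric copula \citep{crommen2024,crommen2025}, or report bounds \citep{blanco2020}. Outside the IV setting, identification has been obtained from proxies \citep{ying2024}, from proportional hazards structure \citep{heckman1989,abbring2003}, and from an Archimedean copula with an excluded covariate \citep{tedesco2026}. Closest in spirit is \citet{lin1996}, where a randomized treatment shifts both log failure time and log censoring time by constants, and their joint law is unspecified. To our knowledge, no earlier result identifies the ATE from a finite-valued instrument when treatment and an unmeasured confounder of arbitrary dimension both affect censoring and the dependence is not modeled.

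We study this problem under the outcome homogeneity assumption of \citet{li2025} and an analogous assumption for censoring: treatment and the confounder do not interact on the additive hazard scale. The latter holds automatically if censoring depends only on treatment and measured covariates. Under these assumptions and the instrument and regularity conditions of Section~\ref{s:id}, we obtain four results.
(1) Three instrument levels identify the ATE if an observable discriminant is nonzero at positive times and not too flat at zero.
(2) Two levels never do, provided hazards are bounded away from zero and the effect is not identically zero. Under the same hazard condition, no number of levels identifies a nonzero ATE once either no-interaction assumption is removed.
(3) Without covariates, and under lower bounds on the effect and the discriminant, the minimax rate is $n^{-2/9}$, however many further levels are available.
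(4) In discrete time, four levels give a root-$n$ estimator if certain observable determinants are nonzero.

The arguments draw on three older ideas. Contrasts between instrument levels are those of \citet{imbens1997}. Recovering latent quantities as eigenvalues of observed matrices is familiar from measurement error models \citep{hu2008}. Behavior near time zero is a classical source of identification in duration models \citep{heckman1989}, and identification through such limits often entails slow rates \citep{khan2010}.

Section~\ref{s:set} sets out the notation and Section~\ref{s:id} treats identification. Section~\ref{s:est} presents the estimators and their properties, Section~\ref{s:ex} gives two exact examples, and Section~\ref{s:dis} discusses limitations. All proofs are in the Supplementary Materials.

\section{Setting and Notation}\label{s:set}
\subsection{Time-to-event outcomes}
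We observe $n$ independent copies of $O=(\tilde T,\Delta,A,X,Z)$. Here $\tilde T=T\wedge C$ is the smaller of the failure and censoring times, $\Delta=1(T\le C)$, $A\in\{0,1\}$ is the treatment, and $X$ contains the baseline covariates. The instrument $Z\in\{0,\dots,J\}$ has $J+1$ levels. The unmeasured confounder $U$ takes values in an arbitrary space. In continuous time we scale follow-up to $[0,1]$, so that for a subject with $\tilde T>1$ only that fact is recorded about $(\tilde T,\Delta)$.

\subsection{Causal estimand}
Let $T^a$ and $C^a$ be the potential failure and censoring times under treatment $a$. Given $(X,U)=(x,u)$, write $S_a(s\mid x,u)$ and $G_a(s\mid x,u)$ for their survival functions. Put $F_a=1-S_a$, and let $f_a$ be the density of $T^a$. The estimand is
\[
\Psi(t)=\Pr(T^1\le t)-\Pr(T^0\le t)=E\{\Psi(t\mid X)\},
\]
where $\Psi(t\mid x)$ is the same contrast given $X=x$. A \emph{model} is a joint law of all these variables. The ATE is \emph{identified at a model} if it takes the same value in every model that satisfies the stated assumptions and gives the same law of $O$.

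\section{Identification of Average Treatment Effect}\label{s:id}
Let $\pi(z,x,u)=\Pr(A=1\mid Z=z,X=x,U=u)$ and $\delta_j(x,u)=\pi(j,x,u)-\pi(0,x,u)$. We make the following assumptions.
\begin{itemize}
\item[] Assumption A1 (Consistency and exclusion). $T=T^A$ and $C=C^A$.
\item[] Assumption A2 (Instrument). $Z\indep U\mid X$, and each level of $Z$ has positive probability given $X$. Also $\delta_1(X,U)\ge0$ and $E\{\delta_1(X,U)\mid X\}>0$.
\item[] Assumption A3 (Latent exchangeability). For each $a$, the variables $T^a$, $C^a$ and $(Z,A)$ are mutually independent given $(X,U)$.
\item[] Assumption A4 (No interaction for the outcome). $S_0(s\mid x,u)-S_1(s\mid x,u)=\Psi(s\mid x)$ throughout follow-up.
\item[] Assumption A5 (No interaction for censoring). $G_1(s\mid x,u)=\rho(s\mid x)G_0(s\mid x,u)$ throughout follow-up, for an unknown function $\rho$.
\item[] Assumption A6 (Regularity). For each $x$, and uniformly in $u$, the conditional hazards of $T^a$ and $C^a$ are bounded and the densities $f_a(\cdot\mid x,u)$ are Lipschitz on $[0,1]$.
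\end{itemize}
Assumption A4 is condition A7(2)(b) of \citet{li2025}, imposed at all times. Assumption A2 is stronger than the uncorrelated-instrument condition that they pair with it. Assumption A5 says that the censoring hazard has the form $\mu(s,x,u)+a\beta(s,x)$, with both functions unspecified. Thus $T$ and $C$ may be dependent given all observed variables.

From now on we work conditionally on $X=x$, suppress $x$, and write $G=G_0$. Define observable vectors $\bY_a(s),\bN_a(s)\in\mathbb R^J$, with $j$th components
\begin{align*}
Y_{a,j}(s)&=(2a-1)\{\Pr(\tilde T>s,A=a\mid Z=j)-\Pr(\tilde T>s,A=a\mid Z=0)\},\\
N_{a,j}(s)&=(2a-1)\{\Pr(\tilde T\le s,\Delta=1,A=a\mid Z=j)-\Pr(\tilde T\le s,\Delta=1,A=a\mid Z=0)\}.
\end{align*}
Put $\bnu_a=\bN_a'$, $\psi=\Psi'$, $\bd=(\delta_1,\dots,\delta_J)$ and $\bmm(s)=E\{\bd(U)G(s\mid U)\}$. \emph{The plain letters $Y_a,N_a,\nu_a,m$ denote the first components of these vectors.} By A1--A3 and A5,
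\begin{equation}\label{e:obs}
\bY_a=\rho^aE(\bd\,GS_a),\qquad \bnu_a=\rho^aE(\bd\,Gf_a).
\end{equation}
By A2 and A6, these functions are Lipschitz, and $Y_0$, $Y_1$, $m$ and $\rho$ are bounded away from zero. Assumption A4 then gives
\begin{equation}\label{e:key}
\bY_1-\rho\bY_0=-\rho\Psi\,\bmm,\qquad \bnu_1-\rho\bnu_0=\rho\psi\,\bmm .
\end{equation}

The vector $\bmm$ is not observed, but \eqref{e:key} says that the true $\rho$ makes the two left-hand sides parallel. This carries no information when $J=1$. When $J\ge2$, keep the first two components and form the observable quadratic
\[
p_s(\lambda)=\det\{\bY_1(s)-\lambda\bY_0(s),\ \bnu_1(s)-\lambda\bnu_0(s)\}.
\]
Substituting \eqref{e:key} gives
\begin{equation}\label{e:quad}
\begin{gathered}
p_s(\lambda)=W(s)\{\lambda-\rho(s)\}+V(s)\{\lambda-\rho(s)\}^2,\\
W=\rho\det(\bmm,\ \psi\bY_0+\Psi\bnu_0),\qquad V=\det(\bY_0,\bnu_0).
\end{gathered}
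\end{equation}
So $\rho(s)$ is a root. The discriminant of $p_s$ is $W(s)^2$, and hence $|W|$ is observable. To choose between the roots we use
\begin{equation}\label{e:rho0}
\rho_0(s)=\frac{Y_1(s)}{Y_0(s)}\exp\left(\int_0^s\frac{dN_1}{Y_1}-\int_0^s\frac{dN_0}{Y_0}\right),
\end{equation}
the ratio of the Kaplan--Meier censoring curves of treated and untreated compliers.

\begin{thm}[Identification]\label{t:id}
Suppose that A1--A6 hold, and that for almost every $x$ the observed law satisfies one of the following.
\begin{enumerate}
\item[(a)] \emph{Three levels.} $J\ge2$, $W(s)\ne0$ for $0<s\le1$, and $\limsup_{s\downarrow0}|W(s)|/s^3=\infty$.
\item[(b)] \emph{Four levels.} $J\ge3$ and, keeping the first three components, $\det(\bY_0,\bnu_0,\bY_1)\neq0$ for almost every $s\in[0,1]$.
\end{enumerate}
Then the ATE is identified for every $t\le1$.

In case (a), $\sgn p_s'\{\rho_0(s)\}$ is eventually equal to a constant $\varepsilon$ along any sequence $s\downarrow0$ on which $|W(s)|/s^3\to\infty$, and $\rho(s)$ is the unique root of $p_s$ at which $p_s'$ has sign $\varepsilon$. In case (b), $\rho=\det(\bY_0,\bnu_1,\bY_1)/\det(\bY_0,\bnu_0,\bY_1)$ almost everywhere. In both cases, with $Q=Y_0-Y_1/\rho$ and $q=\nu_1/\rho-\nu_0$, the conditional effect is
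\begin{equation}\label{e:id}
\Psi(t)=\frac{Q(t)}{Y_0(0)}\exp\left\{\int_0^t\frac{q(s)-Q'(s)}{Q(s)}\,ds\right\}.
\end{equation}
\end{thm}

The survival curves may cross in Theorem~\ref{t:id}. The null effect $\Psi\equiv0$ is not covered, because it makes $W\equiv0$. It is nevertheless identified by three levels if $V\ne0$ almost everywhere: $\rho$ is then the only root in \eqref{e:quad}, and $Q=\Psi m$ vanishes.

To interpret condition (a), let $U'$ be an independent copy of $U$, and put $k_s(u)=\psi(s)S_0(s\mid u)+\Psi(s)f_0(s\mid u)$. Since the determinant is bilinear and antisymmetric,
\begin{equation}\label{e:wr}
W(s)=\frac{\rho(s)}2\,E\Big[\det\{\bd(U),\bd(U')\}\,G(s\mid U)G(s\mid U')\,\{k_s(U')-k_s(U)\}\Big].
\end{equation}
The first factor requires different instrument levels to move different mixes of patients into treatment. The last is the Wronskian of the treatment effect $\Psi$ and the confounder effect $S_0(\cdot\mid U')-S_0(\cdot\mid U)$. It requires these effects to have different time courses.

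Call a model \emph{interior} if the hazards in A6 are also uniformly bounded away from zero. The next theorem holds at every interior model, including those in which censoring is in fact noninformative.

\begin{thm}[Limits of identification]\label{t:non}
Consider an interior model without covariates that satisfies A1--A6, and fix $t\in(0,1]$.
\begin{enumerate}
\item[(a)] Suppose that $J=1$ or, more generally, that $\delta_j(U)=c_j\delta_1(U)$ for constants $c_j$. If $\Psi$ is not identically zero on $[0,t]$, then $\Psi(t)$ is not identified under A1--A6.
\item[(b)] For any $J$, $\Psi(t)$ is not identified if A5 is dropped.
\item[(c)] For any $J$, a nonzero $\Psi(t)$ is not identified if A4 is dropped.
\end{enumerate}
\end{thm}

Three is therefore the smallest number of levels that can identify a nonzero effect at an interior model. Part (a) also covers the case in which no $\delta_j$ depends on $U$, which is the other homogeneity assumption, A7(1), of \citet{li2025}. With noninformative censoring, either of their two assumptions suffices. Here, given outcome homogeneity, identification requires first-stage homogeneity to \emph{fail}.

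\section{Proposed Estimator}\label{s:est}
In this section there are no covariates and $t>0$ is fixed. Sections~\ref{ss:naive}--\ref{ss:rate} concern continuous time with $J\ge2$, and the estimator uses only levels $0$, $1$ and $2$.

\subsection{A naive censoring ratio and its bias}\label{ss:naive}
If $U$ did not affect censoring, $\rho_0$ would equal $\rho$. In general it is biased, but the bias accumulates slowly at first.

\begin{lem}\label{l:pilot}
Under A1--A6, with all hazards bounded by $L$, we have $\rho_0(0)=\rho(0)=1$ and
\[
\left|\frac{d}{ds}\log\frac{\rho_0(s)}{\rho(s)}\right|\le L^3e^{2L}s^2\quad\text{for almost every }s\in[0,1].
\]
\end{lem}

This suggests treating $\rho/\rho_0$ as constant on cells of equal length in the variable $s^3$.

\subsection{A local determinant estimator}\label{ss:def}
Let $\hat\bY_a$ and $\hat\bN_a$ be the empirical contrasts, and obtain $\hat\rho_0$ by substituting them into \eqref{e:rho0}. Set
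\[
M=\lceil n^{1/3}\rceil,\qquad s_k=t(k/M)^{1/3},\qquad I_k=(s_{k-1},s_k].
\]
For $k=1,\dots,M$, form the quadratic
\[
\hat P_k(v)=\int_{I_k}\det\big(\hat\bY_1-v\hat\rho_0\hat\bY_0,\ d\hat\bN_1-v\hat\rho_0\,d\hat\bN_0\big).
\]
This is a finite sum over observed failure times, so no density is estimated. Let $\hat\varepsilon=\sgn\hat P_1'(1)$, and let $\hat v_k$ be the root of $\hat P_k$ at which $\hat P_k'$ has sign $\hat\varepsilon$. Put $\hat\rho=\hat v_k\hat\rho_0$ on $I_k$ and $\hat Q=\hat Y_0-\hat Y_1/\hat\rho$. The estimator is
\begin{equation}\label{e:est}
\hat\Psi(t)=\frac{\hat Q(s_1)}{\hat Y_0(s_1)+\hat N_0(s_1)}\exp\left(\int_{(s_1,t]}\frac{d\hat N_1/\hat\rho-d\hat N_0}{\hat Q}\right),
\end{equation}
truncated to $[-1,1]$, and set to zero if any step is undefined.

\subsection{Asymptotic properties}\label{ss:rate}
Let $\mathcal M(L)$ be the set of models that satisfy A1--A6 and two further conditions.
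\begin{itemize}
\item[] Condition C1. The hazards and Lipschitz constants in A6 are at most $L$. Also $E\delta_1(U)\ge1/L$, and $\Pr(Z=z)\ge1/L$ for $z=0,1,2$.
\item[] Condition C2. $|\Psi(s)|\ge s/L$ and $|W(s)|\ge s^2/L$ for $0\le s\le1$.
\end{itemize}
Under A6, $\Psi(s)=O(s)$ and $k_s(u)=\psi(s)+O(s^2)$, so $W(s)=O(s^2)$ by \eqref{e:wr}. Condition C2 thus asks that both have the largest possible order at zero and do not vanish later. In particular, it excludes crossing survival curves.

\begin{thm}[Minimax rate]\label{t:rate}
Fix $t\in(0,1]$ and $J\ge2$.
\begin{enumerate}
\item[(a)] There is a constant $K$, depending only on $(L,t)$, such that
\[
\sup_{P\in\mathcal M(L)}\big[E_P\{\hat\Psi(t)-\Psi_P(t)\}^2\big]^{1/2}\le Kn^{-2/9}.
\]
\item[(b)] For each interior $P\in\mathcal M(L)$ there is $c>0$ with the following property. For all large $n$, some $\tilde P_n\in\mathcal M(2L)$ has $|\Psi_{\tilde P_n}(t)-\Psi_P(t)|\ge cn^{-2/9}$, while the laws of the observed sample under $P$ and $\tilde P_n$ are within total variation distance $1/4$.
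\end{enumerate}
Consequently, for every sufficiently large $L$, the minimax root-mean-square error over $\mathcal M(L)$ is of exact order $n^{-2/9}$. Moreover, any interval with coverage at least $3/4$ throughout $\mathcal M(2L)$ has expected length at least $cn^{-2/9}/4$ at the model $P$ in (b), for all large $n$.
\end{thm}

The exponent comes from a balance in the proof. The ratio $\rho$ is estimated with error $n^{-1/3}$. Because $|Q(s)|$ is of order $s$, starting the integral in \eqref{e:est} at time $b$ inflates this error to $n^{-1/3}/b$. The starting value has relative bias of order $b^2$. The two are equal at $b=n^{-1/9}$.

\subsection{Discrete follow-up times}\label{ss:disc}
Suppose now that $T$ and $C$ take values in $\{1,2,\dots\}$, that $t$ is an integer, and that $J\ge3$. Keep the first three components, write $\bnu_a(k)=\bN_a(k)-\bN_a(k-1)$, and define
\[
d_k=\det\{\bY_0(k-1),\bnu_0(k),\bY_1(k-1)\},\qquad
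e_k=\det\{\bY_0(k-1),\bnu_0(k),\bnu_1(k)\}.
\]

\begin{thm}[A product-limit formula]\label{t:disc}
Suppose that A1--A5 hold up to time $t$ and that $d_k\ne0$ for $k=2,\dots,t$. Then
\begin{equation}\label{e:disc}
\Psi(t)=\frac{\nu_1(1)-\nu_0(1)}{Y_0(0)}\prod_{k=2}^t\left(1-\frac{e_k}{d_k}\right).
\end{equation}
The empirical version of \eqref{e:disc} is root-$n$ consistent and asymptotically normal.
\end{thm}

The first factor is the Wald ratio at time one, before any censoring. The product has the Kaplan--Meier form, with determinants in place of the numbers failing and at risk.

\section{Worked Examples}\label{s:ex}
\subsection{Example 1: Continuous frailty and a logistic first stage}\label{ss:ex1}
Let $U$ have any nondegenerate law on $[1,2]$. Take $S_0(s\mid u)=e^{-us}$, $\Psi(s)=s/10$, and $\pi(z,u)=\operatorname{expit}(\beta_z+u)$ with $\beta_0<\beta_1<\beta_2$. Let censoring be any mechanism that satisfies A5 and A6.

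The ratio $\delta_2(u)/\delta_1(u)$ is a positive multiple of $(1+e^{\beta_1+u})/(1+e^{\beta_2+u})$, so it is strictly decreasing. Also $k_s(u)=(1+us)e^{-us}/10$, whose derivative in $u$ is $-us^2e^{-us}/10$. The first and last factors in \eqref{e:wr} therefore have the same sign, and $W(s)\ge cs^2$ for some $c>0$. Hence the model lies in $\mathcal M(L)$ for large $L$, and three levels identify the ATE.

If the censoring hazards are bounded away from zero, the model is interior. Merging two adjacent levels of the three then leaves a valid monotone binary instrument which, by Theorem~\ref{t:non}(a), no longer identifies the ATE.

\subsection{Example 2: A sign reversal}
Let $U$ be uniform on $\{1,2,3\}$, ordered from most to least severe. Let $Z$ be uniform on $\{0,1,2,3\}$, and let $A=1(U\le Z)$. Listing values by $u$, take
\[
S_0(1\mid\cdot)=(0.4,0.6,0.8),\qquad S_0(2\mid\cdot)=(0.1,0.3,0.7),\qquad G(1\mid\cdot)=(1,1,0.2).
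\]
Set $\rho(1)=0.5$, $\Psi(1)=0.01$ and $\Psi(2)=0.02$. Treatment is harmful, and the least severe patients tend to leave after day one.

A conventional analysis dichotomizes at $Z\ge2$, computes Kaplan--Meier curves within instrument and treatment groups, and forms the Wald ratio. Its limiting day-two survival probabilities are $0.3019$ in the high group and $0.2856$ in the low group, and the first stage is $2/3$. It therefore converges to about $-0.025$, an apparent benefit.

With all four levels, the observable vectors are
\begin{align*}
3\bY_0(1)&=(0.4,\,1,\,1.16),& 3\bnu_0(2)&=(0.3,\,0.6,\,0.62),\\
3\bY_1(1)&=(0.195,\,0.49,\,0.569),& 3\bnu_1(2)&=(0.155,\,0.31,\,0.321).
\end{align*}
Thus $27d_2=4\times10^{-5}=-27e_2$, and \eqref{e:disc} returns the true value $0.01\times2=0.02$. These are population calculations. The determinants are small, so accurate estimation here would need a very large sample.

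\section{Discussion}\label{s:dis}
Outcome homogeneity is usually invoked to pass from a complier effect to a population effect. Together with A5 and a third instrument level, it can also correct for censoring that depends on both treatment and the unmeasured confounder. This gives a reason to retain the levels of a preference-based instrument. Without covariates, Theorem~\ref{t:rate} gives the cost of this robustness in continuous time. The rate is $n^{-2/9}$, and honest intervals must be that wide even at interior models of the class where censoring happens to be noninformative.

Assumptions A4 and A5 are substantive. Theorem~\ref{t:non} shows that neither can simply be removed, although other restrictions might replace them. We have not classified the three-level laws whose discriminant vanishes at some positive times, where the two roots can meet. Identification allows arbitrary covariates, but the estimation theory does not. Rates with continuous covariates, crossing curves or smoother censoring hazards remain open, and we have not studied finite-sample performance.

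\appendix
\section*{Supplementary Materials}

\subsection*{S1. Proof of Lemma \ref{l:pilot}}
Since $Y_0(0)=Y_1(0)=E\delta_1(U)$, we have $\rho_0(0)=1=\rho(0)$. Let $\mu(s\mid u)$ be the hazard of $C^0$. Let $E_s$ and $\operatorname{cov}_s$ refer to the probability law of $U$ reweighted by $\delta_1(u)G(s\mid u)$, which exists by A2. Differentiating \eqref{e:obs} gives, for almost every $s$,
\[
\frac{Y_a'+\nu_a}{Y_a}=a\frac{\rho'}\rho-\frac{E_s(\mu S_a)}{E_sS_a}
=a\frac{\rho'}{\rho}-E_s\mu-\frac{\operatorname{cov}_s(\mu,S_a)}{E_sS_a}.
\]
By A4, the covariance is the same for $a=0$ and $a=1$, and $E_sS_0-E_sS_1=\Psi$. Hence
\[
\frac d{ds}\log\frac{\rho_0}\rho=-\frac{\Psi\,\operatorname{cov}_s(\mu,S_0)}{E_sS_0\,E_sS_1}.
\]
Since $0\le\mu\le L$ and $0\le F_a\le Ls$, we have $|\operatorname{cov}_s(\mu,S_0)|\le L^2s$ and $|\Psi|\le Ls$. Finally $E_sS_a\ge e^{-L}$. \qed

\subsection*{S2. Proof of Theorem \ref{t:id}}
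Conditions (a) and (b) concern only the observed law, so they hold in every model that gives this law. It is therefore enough to prove the stated formulas and then average over $X$.

\emph{Recovering $\rho$ under (a).} The function $W$ is continuous and nonzero on $(0,1]$, so it has a constant sign $\varepsilon$. By \eqref{e:quad} and Lemma~\ref{l:pilot},
\[
p_s'\{\rho_0(s)\}=W(s)+2V(s)\{\rho_0(s)-\rho(s)\}=W(s)+O(s^3).
\]
Along a sequence on which $|W(s)|/s^3\to\infty$, the left side eventually has sign $\varepsilon$. By \eqref{e:quad}, $p_s'$ equals $W(s)$ at the root $\rho(s)$, and equals $-W(s)$ at the other root if there is one. This determines $\rho$. Also, $W(s)\neq0$ implies that $\Psi(s)$ and $\psi(s)$ are not both zero. The zeros of $\Psi$ in $(0,1]$ are thus isolated, and $\Psi\ne0$ almost everywhere.

\emph{Recovering $\rho$ under (b).} By \eqref{e:key}, $\det(\bY_0,\bnu_0,\bY_1)=-\rho\Psi\det(\bY_0,\bnu_0,\bmm)$, so again $\Psi\ne0$ almost everywhere. Eliminating $\bmm$ from \eqref{e:key} gives
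\[
\bnu_1=\rho\bnu_0-(\psi/\Psi)(\bY_1-\rho\bY_0).
\]
Hence $\det(\bY_0,\bnu_1,\bY_1)=\rho\det(\bY_0,\bnu_0,\bY_1)$ almost everywhere. Continuity then determines $\rho$ on $[0,1]$.

\emph{Recovering $\Psi$.} By \eqref{e:key}, $Q=\Psi m$ and $q=\psi m$. Thus $(q-Q')/Q=-m'/m$ almost everywhere. The function $m$ is Lipschitz and bounded away from zero, and $m(0)=Y_0(0)$. The exponential in \eqref{e:id} therefore equals $Y_0(0)/m(t)$, which proves \eqref{e:id}. \qed

\subsection*{S3. Splitting a latent type}
Given $(A,U)=(a,u)$, the law of the recorded outcome is determined by the at-risk function $G_aS_a$ and the failure subdensity $G_af_a$. Our constructions replace $U$ by $(U,\sigma)$, where $\sigma=\pm1$ is a fair sign independent of $(U,Z,A)$. We write $\avg$ for the average over $\sigma$. The Lipschitz norm of a function is its supremum norm plus its Lipschitz constant.

\begin{lem}\label{l:split}
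Let $S$ and $G$ be survival functions with bounded hazards on $[0,1]$, and let $S$ have Lipschitz density $f$. Let $\theta>0$ be small, and let $\Lambda$ be Lipschitz with $\Lambda(0)=0$ and $|\Lambda'(s)|\le\theta^2s$. Define
\begin{gather*}
w(s)=-\int_0^s\frac{\Lambda'(r)S(r)e^{\Lambda(r)}}{\theta r}\,dr,\\
G^\sigma=Ge^{-\Lambda}(1-\sigma w),\qquad S^\sigma=Se^\Lambda+\theta s(w+\sigma).
\end{gather*}
Then $f^\sigma:=-(S^\sigma)'=fe^\Lambda-\theta(w+\sigma)$, and
\begin{equation}\label{e:split}
\avg G^\sigma S^\sigma=GS,\qquad \avg G^\sigma f^\sigma=Gf,\qquad \avg G^\sigma=Ge^{-\Lambda}.
\end{equation}
Moreover, $f^\sigma-f$ and $\log(G^\sigma/G)$ are $O(\theta)$ in Lipschitz norm.
\end{lem}

\begin{proof}
The formula for $f^\sigma$ follows from $\theta sw'=-\Lambda'Se^\Lambda$. The identities \eqref{e:split} follow from $\avg(1-\sigma w)=1$ and $\avg\{(1-\sigma w)(w+\sigma)\}=0$. The norm bounds follow from $|w'|\le e\theta$ and $|\Lambda'|\le\theta^2$.
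\end{proof}

Each construction below keeps all survival functions equal to one at time zero. It changes each $f_a$ and each $\log G_a$ by $O(\theta)$ in Lipschitz norm, uniformly in $u$. Hazards therefore change by $O(\theta)$. Since we start from an interior model, the new functions are valid survival functions satisfying A6 when $\theta$ is small. We take the new $T^a$ and $C^a$ independent of each other and of $(Z,A)$ given the new confounder, so A3 holds.

\subsection*{S4. Proof of Theorem \ref{t:non}}
\emph{Part (a).} Set $c_0=0$, and let $c_-$ and $c_+$ be the smallest and largest of $c_0,\dots,c_J$. Attach to a subject with $U=u$ one of three labels, independently of $Z$:
\begin{itemize}
\item \emph{always treated}, with probability $\pi(0,u)+c_-\delta_1(u)$;
\item \emph{responsive}, with probability $(c_+-c_-)\delta_1(u)$;
\item \emph{never treated}, otherwise.
\end{itemize}
A responsive subject is treated with probability $(c_z-c_-)/(c_+-c_-)$ when $Z=z$. Including the label in the confounder preserves A1--A6 and the observed law.

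We now change $(\Psi,\rho)$ to a pair $(\tilde\Psi,\tilde\rho)$ chosen below. For the never treated we keep $(S_0,G_0)$, and for the always treated we keep $(S_1,G_1)$. For responsive subjects we split $(S_0,G_0)$ by Lemma~\ref{l:split}, with one function $\Lambda$ for all $u$. In each group, the other treatment arm is defined by A4 and A5 with $(\tilde\Psi,\tilde\rho)$.

By \eqref{e:split}, only the contribution of treated responsive subjects to the observed law can change. Given $Z=z$, their at-risk function and failure subdensity were $c_z-c_-$ times $Y_1$ and $\nu_1$. The observed law is therefore unchanged if
\begin{equation}\label{e:match}
\tilde\rho\,(Y_0-\tilde\Psi me^{-\Lambda})=Y_1,\qquad \tilde\rho\,(\nu_0+\tilde\psi me^{-\Lambda})=\nu_1 ,
\end{equation}
where $\tilde\psi=\tilde\Psi'$. Let $\ell=\nu_1/Y_1$ and $H(s)=\exp\int_0^s\ell$. Define
\[
\tilde\Psi(s)=\frac1{H(s)}\int_0^se^\Lambda\,d(\Psi H),
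\qquad\text{so that}\qquad \tilde\psi+\ell\tilde\Psi=e^\Lambda(\psi+\ell\Psi),
\]
and define $\tilde\rho$ by the first equation of \eqref{e:match}. The second equation is then equivalent to $(\tilde\psi+\ell\tilde\Psi)me^{-\Lambda}=\ell Y_0-\nu_0$. This holds because \eqref{e:key} gives $(\psi+\ell\Psi)m=\ell Y_0-\nu_0$.

Since $\ell$ is Lipschitz, both $\tilde\psi-\psi$ and $\log(\tilde\rho/\rho)$ are $O(\theta^2)$ in Lipschitz norm. Also $\tilde\rho(0)=1$, so the new model is valid. Integration by parts gives
\[
H(t)\{\tilde\Psi(t)-\Psi(t)\}=\int_0^t\{(\Psi H)(t)-(\Psi H)(s)\}\,e^{\Lambda(s)}\Lambda'(s)\,ds .
\]
Take $\Lambda'(s)=\theta^2s\,\sgn\{(\Psi H)(t)-(\Psi H)(s)\}$. The integral is positive unless $\Psi H$ is constant on $[0,t]$. Since $\Psi(0)=0$, that happens only if $\Psi\equiv0$ on $[0,t]$.

\emph{Part (b).} For each $u$, split $(S_0,G_0)$ with $\Lambda=0$, so that $S_0^\sigma=S_0+\sigma\theta s$. Split $(S_1,G_1)$ with the same $\sigma$ and with
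\[
e^{\Lambda}=1+\theta^3s^2/(S_1+sf_1).
\]
Then $|\Lambda'|=O(\theta^3s)\le\theta^2s$ for small $\theta$. By \eqref{e:split}, the observed law is unchanged.

Put $B=S_1-\avg S_1^\sigma$. Lemma~\ref{l:split} gives $S_1^\sigma+sf_1^\sigma=(S_1+sf_1)e^\Lambda$, and hence $sB'-B=\theta^3s^2$. Since $B(0)=B'(0)=0$, we get $B=\theta^3s^2$. Thus $S_1^\sigma=S_1-\theta^3s^2+\sigma\theta s$. Assumption A4 holds in the new model, with effect $\Psi(s)+\theta^3s^2$.

\emph{Part (c).} Put $G_a^\sigma=G_a(1+\sigma\theta s)^2$ and $S_a^\sigma=S_a/(1+\sigma\theta s)$. Then
\[
G_a^\sigma S_a^\sigma=G_aS_a(1+\sigma\theta s),\qquad
G_a^\sigma f_a^\sigma=G_af_a(1+\sigma\theta s)+\sigma\theta G_aS_a .
\]
Averaging over $\sigma$ shows that the observed law is unchanged. Assumption A5 still holds, and the new ATE is $\Psi(t)/(1-\theta^2t^2)$. \qed

\subsection*{S5. Proof of Theorem \ref{t:rate}(a)}
Constants depend only on $(L,t)$. Since the estimator is bounded, we may take $n$ large. Let $h_k=s_k-s_{k-1}$. The grid satisfies
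\begin{equation}\label{e:grid}
n\asymp M^3,\qquad s_k^2h_k\asymp\int_{I_k}s^2\,ds\asymp M^{-1},\qquad M^{-1}\lesssim h_k\le s_1\asymp M^{-1/3},
\end{equation}
and $s\asymp s_k$ on $I_k$ for $k\ge2$.

\emph{Step 0: empirical bounds.} We work on an event $\Omega_n$ whose complement has probability $O(n^{-r})$ for every $r$. Write $\zeta_k=O_*(\eta_k)$ if $\|\zeta_k1_{\Omega_n}\|_{L^r}\le K_r\eta_k$ for every $r\ge2$, uniformly in $k$ and in $P\in\mathcal M(L)$. Such bounds can be added and multiplied, by the inequalities of Minkowski and H\"older. By Markov's inequality and a union bound, we may also shrink $\Omega_n$ so that $|\zeta_k|\le M^{0.1}\eta_k$ for all $k\le M$. We do this finitely many times without further comment.

Initially, let $\Omega_n$ be the event that each of the three levels has at least $n/(2L)$ subjects. Conditioning on $Z_1,\dots,Z_n$, we obtain
\begin{align}
&\sup_{s\le1}|\hat\bY_a-\bY_a|=O_*(n^{-1/2}),\label{e:E1}\\
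&\sup_{s\le s_k}\Big\{|\hat\bN_a-\bN_a|+|(\hat\bY_1-\hat\bY_0)-(\bY_1-\bY_0)|\Big\}=O_*\big(\sqrt{s_k/n}\big),\label{e:E2}\\
&\int_{I_k}|d\hat\bN_a|=O_*(h_k),\qquad \int_{I_k}g\,d(\hat\bN_a-\bN_a)=O_*\Big(\sup_{I_k}|g|\,\sqrt{h_k/n}\Big)\label{e:E3}
\end{align}
for nonrandom $g$, as follows.

Bound \eqref{e:E1} follows from the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality: the empirical distribution function of $i$ observations has uniform error above $x$ with probability at most $2e^{-2ix^2}$ \citep{massart1990}.

Bound \eqref{e:E3} follows from the inequality of \citet{rosenthal1970}: for independent centered $\zeta_i$ and $r\ge2$,
\[
E\Big|\sum\zeta_i\Big|^r\le K_r\Big\{\Big(\sum E\zeta_i^2\Big)^{r/2}+\sum E|\zeta_i|^r\Big\}.
\]
Here each subject fails in $I_k$ with probability at most $Lh_k$, and $nh_k\ge1$.

For \eqref{e:E2}, note that $Y_{1,j}-Y_{0,j}=\Pr(\tilde T\le s\mid Z=0)-\Pr(\tilde T\le s\mid Z=j)$. Both terms in \eqref{e:E2} thus involve only subdistribution functions of mass $O(s_k)$ on $[0,s_k]$. Apply Rosenthal's inequality to the number of relevant observations in $[0,s_k]$, and the DKW inequality conditionally on that number.

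\emph{Step 1: the naive ratio.} On $\Omega_n$, the first components $\hat Y_a$ are bounded away from zero. Write $Y_1/Y_0=1+(Y_1-Y_0)/Y_0$, where $Y_1-Y_0=O(s)$. By \eqref{e:E1} and \eqref{e:E2}, this ratio is estimated with error $O_*(\sqrt{s_k/n})$, uniformly on $[0,s_k]$. Next,
\[
\int_0^s\frac{d\hat N_a}{\hat Y_a}-\int_0^s\frac{dN_a}{Y_a}
=\int_0^s\Big(\frac1{\hat Y_a}-\frac1{Y_a}\Big)d\hat N_a+\int_0^s\frac{d(\hat N_a-N_a)}{Y_a}.
\]
Uniformly in $s\le s_k$, the first term is $O_*(s_kn^{-1/2})$. The second is $O_*(\sqrt{s_k/n})$, by \eqref{e:E2} and integration by parts. Hence
\begin{equation}\label{e:r0}
\sup_{s\le s_k}|\hat\rho_0-\rho_0|=O_*\big(\sqrt{s_k/n}\big).
\end{equation}

\emph{Step 2: the population quadratics.} Let $v_k=(\rho/\rho_0)(s_{k-1})$, so that $v_1=1$. Lemma~\ref{l:pilot} and \eqref{e:grid} give $\sup_{I_k}|v_k\rho_0-\rho|\lesssim M^{-1}$. Define $P_k(v)=\int_{I_k}p_s\{v\rho_0(s)\}\,ds$. The function $W$ has constant sign $\varepsilon$ and satisfies $|W(s)|\asymp s^2$, and $V$ is bounded. So \eqref{e:quad} gives
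\begin{equation}\label{e:pop}
\begin{gathered}
|P_k(v_k)|\lesssim M^{-2},\qquad |P_k''|\lesssim h_k,\\
\varepsilon P_k'(v_k)=\int_{I_k}\rho_0|W|\,ds+O(h_k/M)\gtrsim M^{-1}.
\end{gathered}
\end{equation}

\emph{Step 3: the empirical quadratics.} By \eqref{e:E1}, \eqref{e:E3} and \eqref{e:r0}, each coefficient of $\hat P_k-P_k$ is $O_*(\sqrt{h_k/n})$, and hence $O_*(M^{-3/2})$.

At $v_k$ we need a sharper bound. Put $\lambda=v_k\rho_0$, $\hat\lambda=v_k\hat\rho_0$, $\bR=\bY_1-\lambda\bY_0$ and $\hat\bR=\hat\bY_1-\hat\lambda\hat\bY_0$. On $I_k$ we have $|1-\lambda|+|\bR|\lesssim s_k$. Also
\[
\hat\bR-\bR=\{(\hat\bY_1-\hat\bY_0)-(\bY_1-\bY_0)\}+(1-\lambda)(\hat\bY_0-\bY_0)-(\hat\lambda-\lambda)\hat\bY_0,
\]
which is $O_*(\sqrt{s_k/n})$ uniformly on $I_k$. Now
\begin{align*}
\hat P_k(v_k)-P_k(v_k)={}&\int_{I_k}\det\big(\hat\bR-\bR,\ d\hat\bN_1-\hat\lambda\,d\hat\bN_0\big)-\int_{I_k}(\hat\lambda-\lambda)\det\big(\bR,\ d\hat\bN_0\big)\\
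&+\int_{I_k}\det\big\{\bR,\ d(\hat\bN_1-\bN_1)-\lambda\,d(\hat\bN_0-\bN_0)\big\}.
\end{align*}
By \eqref{e:E3}, the first two terms are $O_*(h_k\sqrt{s_k/n})$ and the third is $O_*(s_k\sqrt{h_k/n})$. Since $h_k\le s_k$, \eqref{e:grid} shows that all three are $O_*(M^{-2})$.

\emph{Step 4: the roots.} Write $\hat P_k(v_k+y)=\alpha_0+\alpha_1y+\alpha_2y^2$. By \eqref{e:pop} and Step 3,
\[
\alpha_0=O_*(M^{-2}),\qquad \alpha_1=P_k'(v_k)+O_*(M^{-3/2}),\qquad \alpha_2=O_*(M^{-1/3}).
\]
On $\Omega_n$ we therefore have, for all $k$, that $\varepsilon\alpha_1\gtrsim M^{-1}$ and $|\alpha_0\alpha_2|\le M^{0.2-7/3}<\alpha_1^2/4$. Taking $k=1$ shows that $\hat\varepsilon=\varepsilon$. The unique root at which the derivative has sign $\varepsilon$ satisfies
\[
\hat v_k-v_k=\frac{-2\alpha_0}{\alpha_1+\varepsilon(\alpha_1^2-4\alpha_0\alpha_2)^{1/2}},
\]
so $|\hat v_k-v_k|\le2|\alpha_0/\alpha_1|=O_*(M^{-1})$. With Step 2, \eqref{e:E1} and \eqref{e:r0}, this gives
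\begin{equation}\label{e:rhohat}
\sup_{I_k}\big(|\hat\rho-\rho|+|\hat Q-Q|\big)=O_*(M^{-1}).
\end{equation}

\emph{Step 5: the effect.} By C2, $|Q(s)|=|\Psi(s)|\,m(s)\asymp s$. Hence $|\hat Q|\ge|Q|/2$ throughout $[s_1,t]$ on $\Omega_n$. Since $q/Q=\psi/\Psi$,
\[
\Psi(t)=\frac{Q(s_1)}{m(s_1)}\exp\left(\int_{s_1}^t\frac{dN_1/\rho-dN_0}{Q}\right).
\]
We compare this with \eqref{e:est}. First,
\[
m(s)-Y_0(s)-N_0(s)=E\Big[\delta_1(U)\int_0^s\{G(s\mid U)-G(r\mid U)\}f_0(r\mid U)\,dr\Big]=O(s^2).
\]
The prefactor in \eqref{e:est} therefore has relative error
\[
\zeta_1=O_*\{(Ms_1)^{-1}+s_1^2+n^{-1/2}\}=O_*(M^{-2/3}).
\]
Second, for $k\ge2$, \eqref{e:rhohat} shows that $1/(\hat\rho\hat Q)-1/(\rho Q)$ and $1/\hat Q-1/Q$ are $O_*\{(Ms_k^2)^{-1}\}$, uniformly on $I_k$. By \eqref{e:E3}, the error in the exponent is
\[
\zeta_2=O_*\Big(\sum_{k\ge2}\frac{h_k}{Ms_k^2}+\sum_{k\ge2}\frac1{s_k}\sqrt{\frac{h_k}n}\Big)
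=O_*\Big(\frac1{Ms_1}+\frac1M\Big)=O_*(M^{-2/3}).
\]
Here we used $s_k^{-1}\sqrt{h_k/n}\asymp h_k/M$, which follows from \eqref{e:grid}.

Before truncation, $\hat\Psi(t)=\Psi(t)(1+\zeta_1)e^{\zeta_2}$ on $\Omega_n$. After truncation, $|\hat\Psi(t)-\Psi(t)|\lesssim|\zeta_1|+|\zeta_2|$ there. Off $\Omega_n$ the error is at most $2$. Since $M^{-2/3}\le n^{-2/9}$, the result follows. \qed

\subsection*{S6. Proof of Theorem \ref{t:rate}(b) and its consequences}
Constants may now depend on $P$. Let $b=n^{-1/9}$, with $n$ so large that $2b\le t$. Fix a smooth nonzero function $\phi\ge0$ supported on $[1,2]$. By C2, $\Psi$ has constant sign on $(0,1]$. Define
\[
\xi(s)=\sgn(\Psi)\,\theta^3b^3\phi(s/b),\qquad \chi(s)=\int_0^s\frac{\xi'(r)}{\Psi(r)+\xi(r)}\,dr ,
\]
and set
\[
\tilde\Psi=(\Psi+\xi)e^{-\chi},\qquad \tilde\rho=\frac\rho{1-\xi},\qquad
e^{-\Lambda(s\mid u)}=e^{\chi}\Big\{1-\frac{\xi F_1(s\mid u)}{\Psi+\xi}\Big\}.
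\]
Then $\tilde\psi=\psi e^{-\chi}$ and $\tilde\Psi e^{-\Lambda}=\Psi+\xi S_1$.

The derivatives $\chi'$ and $\Lambda'$ vanish off $[b,2b]$. On that interval $|\Psi+\xi|\asymp b$, so both are $O(\theta^3b)$. Hence $|\Lambda'|\le\theta^2s$ for small $\theta$. For each $u$, split $(S_0,G_0)$ by Lemma~\ref{l:split} with $\Lambda(\cdot\mid u)$, and define the treated arm by A4 and A5 with $(\tilde\Psi,\tilde\rho)$. Call the result $\tilde P_n$. By Section S3, it is a valid model and satisfies C1 with $2L$ in place of $L$, for small fixed $\theta$.

\emph{The observed laws are close.} Condition on the original confounder $U=u$. By \eqref{e:split}, the outcome law of the untreated is unchanged. The at-risk function of the treated becomes
\[
\tilde\rho G(S_0-\tilde\Psi e^{-\Lambda})=\tilde\rho\,GS_1(1-\xi)=\rho GS_1,
\]
so it is unchanged too. Their failure subdensity changes by
\begin{equation}\label{e:diff}
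\tilde\rho G(f_0+\tilde\psi e^{-\Lambda})-\rho Gf_1
=\tilde\rho\,G\,\xi\,\frac{f_1\Psi-\psi F_1+\xi f_1}{\Psi+\xi},
\end{equation}
and their censoring subdensity changes by the opposite amount.

Because the densities are Lipschitz, $\Psi=s\psi+O(s^2)$ and $F_1=sf_1+O(s^2)$. So $f_1\Psi-\psi F_1=O(s^2)$. Thus \eqref{e:diff} is $O(\theta^3b^4)$ on $[b,2b]$ and zero elsewhere.

Both original subdensities are bounded away from zero, because $P$ is interior. The $\chi^2$ divergence between the two laws of $(O,U)$ is therefore at most $K\theta^6b^9=K\theta^6/n$. For $n$ observations, the total variation distance is at most $\frac12(e^{K\theta^6}-1)^{1/2}$, which is below $1/4$ for small $\theta$. Discarding $U$ cannot increase it.

\emph{Condition C2 is preserved.} We have $\tilde\Psi=\Psi\{1+O(b^2)\}$ uniformly on $[0,1]$. By \eqref{e:quad}, $W(s)=p_s'\{\rho(s)\}$ is a polynomial in $(\bY_0,\bY_1,\bnu_0,\bnu_1,\rho)$. Only $\bnu_1$ and $\rho$ have changed. They change by $O(b^3)$, and only on $[b,2b]$, where $|W|\ge b^2/L$. Hence $\tilde P_n\in\mathcal M(2L)$ for large $n$.

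\emph{The effects are separated.} We have $\tilde\Psi(t)=\Psi(t)e^{-\chi(2b)}$, and integration by parts gives
\[
\chi(2b)=\int_b^{2b}\frac{\xi\,(\psi+\xi')}{(\Psi+\xi)^2}\,ds .
\]
By C2, $\psi(0)$ has the sign of $\Psi$ and $|\psi(0)|\ge1/L$. On $[b,2b]$ we have $\psi+\xi'=\psi(0)+O(b)$. It follows that $\chi(2b)\asymp\theta^3b^2$, and so $|\tilde\Psi(t)-\Psi(t)|\ge cn^{-2/9}$. This proves (b).

\emph{Consequences.} We use Le Cam's two-point argument \citep[Chapter 2]{tsybakov2009}. The two sample laws share mass at least $3/4$. By the triangle inequality, the mean absolute errors of any estimator at $P$ and $\tilde P_n$ sum to at least $\frac34cn^{-2/9}$. By Section~\ref{ss:ex1}, $\mathcal M(L/2)$ contains an interior model when $L$ is large. Together with (a), this gives the minimax rate over $\mathcal M(L)$.

Finally, consider an interval with coverage at least $3/4$ at both models. Under $P$, it contains both values of the effect with probability at least $1-\frac14-\frac14-\frac14=\frac14$. This gives the bound on its expected length. \qed

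\subsection*{S7. Proof of Theorem \ref{t:disc}}
A failure at time $k$ is observed exactly when $C>k-1$. With $\rho$ and $\bmm$ evaluated at $k-1$, the derivation of \eqref{e:key} gives
\begin{align*}
\bY_1(k-1)-\rho\bY_0(k-1)&=-\rho\,\Psi(k-1)\,\bmm,\\
\bnu_1(k)-\rho\bnu_0(k)&=\rho\,\{\Psi(k)-\Psi(k-1)\}\,\bmm .
\end{align*}
For $k=1$ we have $\rho(0)=1$, $\Psi(0)=0$ and $m(0)=Y_0(0)$. So the first factor in \eqref{e:disc} is $\Psi(1)$.

For $k\ge2$, put $D_k=\rho\det\{\bY_0(k-1),\bnu_0(k),\bmm\}$. Then $d_k=-\Psi(k-1)D_k$ and $e_k=\{\Psi(k)-\Psi(k-1)\}D_k$. Since $d_k\ne0$, we obtain $1-e_k/d_k=\Psi(k)/\Psi(k-1)$, and the product telescopes.

The right side of \eqref{e:disc} is a rational function of finitely many cell probabilities, and its denominators are nonzero at the true law. The multinomial central limit theorem and the delta method complete the proof. \qed

\end{document}
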